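\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The packing test is asymptotically most powerful\\ against heavy-tailed alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether $n$ points on the sphere $\mathbb{S}^{p-1}$ are uniformly distributed, against the alternative that they are the directions of vectors with i.i.d.\ smooth, regularly varying coordinates of index $\alpha$. We prove that the packing test, which uses only the largest absolute inner product, is asymptotically most powerful among all rotation-invariant tests. This holds for $2<\alpha<4$, and for $2<\alpha<6$ if the coordinates are symmetric, whenever $n\to\infty$ and $\log n=o(p)$. None of the endpoints $2$, $4$ and $6$ can be moved. The power envelope is explicit, and for power-law tails the critical sample size is $(p\log p)^{(\alpha-2)/4}$. The result follows from a description of the joint law of all the angles. Up to and including the critical sample size, the sample correlation matrix of independent heavy-tailed data is close in total variation to that of Gaussian data with a Poisson number of correlated pairs.
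\end{abstract}

\tableofcontents

\section{Introduction}

Let $\bm X_1,\dots,\bm X_n$ be independent observations from an unknown law on the unit sphere $\mathbb{S}^{p-1}$ of $\mathbb{R}^p$. A basic task of directional statistics is to test
\[
H_0:\ \bm X_1\sim \mathrm{Unif}(\mathbb{S}^{p-1}).
\]
When no direction is preferred in advance, one uses \emph{invariant} tests, which are unchanged if the same orthogonal matrix is applied to every observation. These are the tests that depend on the data only through the inner products $\bm X_i^\top\bm X_j$. For large $n$ and $p$, three of them have received most of the attention.
\begin{enumerate}
\item The \emph{Rayleigh test} \cite{CPV1} rejects for large values of $R_n=\frac{\sqrt{2p}}{n}\sum_{i<j}\bm X_i^\top\bm X_j$.
\item The \emph{Bingham test} \cite{CPV2} rejects for large values of $B_n=\frac pn\sum_{i<j}\big[(\bm X_i^\top\bm X_j)^2-\frac1p\big]$.
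\item The \emph{packing test} \cite{CFJ} rejects for large values of
\[
P_n=p\max_{i<j}(\bm X_i^\top\bm X_j)^2-4\log n+\log\log n .
\]
\end{enumerate}

The first two tests come with optimality theorems, against Fisher--von Mises--Langevin (FvML) and Watson alternatives respectively \cite{CPV1,CPV2}. The packing test is suboptimal in both models \cite{JP,Pham}. Jiang and Pham \cite{JP} asked where it does better than the other two, and pointed to heavy tails. If the $\bm X_i$ are the directions of vectors with i.i.d.\ coordinates of tail index $\alpha<2$, they showed that the packing test is consistent for $p=o(n^2)$. Under symmetry they also showed that the Rayleigh test, and the Bingham test with $p$ proportional to $n$, are not consistent. This is a comparison of three statistics. It leaves open how much information on the tails is contained in the whole array of angles, and which test extracts it.

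Earlier work gives only partial information on these questions. Particular statistics of the array are well understood, including its extreme entries \cite{Zhou,LLS,HMY}, its sum of squares \cite{CPW,HHS} and its extreme eigenvalues \cite{LLLXZ}. The exponent $(\alpha-2)/4$ that appears below is known from the moment conditions for the Gumbel law \cite{LLS,HMY}. The role of large entries that share a coordinate is visible in the condition of \cite{Zhou}, and is central in \cite{LLLXZ}, from which we take the word \emph{collision}. Such results do not bound the power of an arbitrary test. The minimax bounds of \cite{JP2} do, but they concern other families of alternatives. The closest work on the law of the entire array is that of Bubeck and Ganguly \cite{BG}, who approximate a Wishart matrix without its diagonal by a Gaussian matrix in total variation. They need log-concave entries and, up to logarithms, $n\ll p^{1/3}$.

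We show that, over a range of tail indices, the largest absolute inner product is asymptotically as good as the entire array. Our contributions are the following.

(i) We find the power envelope of invariant tests, and prove that the packing test attains it, for $2<\alpha<4$ in general and for $2<\alpha<6$ under symmetry. This is optimality of the exact limiting power, not only of the rate.

(ii) We identify the law of the array in total variation, including in the critical regime where it differs from the null law. Heavy tails act on the angles as a sparse correlation acts on Gaussian data. As $\alpha\uparrow6$, the sample sizes covered approach $p$ on the logarithmic scale.

(iii) We determine the detection exponent for every $\alpha>2$, for symmetric and for skewed coordinates. It follows that the ranges in (i) cannot be extended beyond their endpoints.

(iv) We show that any invariant test can be made optimal against these alternatives with no change in its asymptotic size and no loss of power elsewhere.

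Section \ref{sec-main} gives the model and the main results. Section \ref{sec-enh} treats power enhancement, and Section \ref{sec-disc} lists some open questions. The proofs are in Sections \ref{sec-proofs} and \ref{sec-prop}, and the lemmas they use are in Section \ref{sec-tech}.

\section{Models and main results}\label{sec-main}

\subsection{Heavy-tailed alternatives}

We use the $\alpha$-spherical distributions of \cite{JP}, in the range where the variance is finite.

\begin{definition}
Let $\xi$ have law $\mu$, mean $0$ and variance $1$. Suppose that $\bar F(x):=\Pb(|\xi|>x)=x^{-\alpha}L(x)$, where $\alpha>2$ and $L$ is slowly varying. The $\alpha$-spherical distribution $\mu_{\alpha,p}$ is the law of $\bm\xi/\|\bm\xi\|$, where $\bm\xi\in\mathbb{R}^p$ has i.i.d.\ coordinates with law $\mu$.
\end{definition}

The law $\mu$ does not depend on $n$ or $p$. We consider two assumptions.
\begin{itemize}
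\item[(S)] $\xi$ has a positive $C^\infty$ density $f$, and $f^{(j)}/f$ is bounded for every $j\ge1$.
\item[(T)] Either $2<\alpha<4$, or $\xi$ is symmetric and $2<\alpha<6$.
\end{itemize}
After standardization, (S) holds for Student's $t$ laws, and for any regularly varying law to which an arbitrarily small logistic noise has been added. Some smoothness is needed: for integer-valued $\xi$, one inner product already has a law that is singular with respect to the null law.

Let $\bm\Xi=(\xi_{ik})$ be an $n\times p$ matrix of i.i.d.\ copies of $\xi$. For a matrix $\bm Y$ with rows $\bm Y_i$, write
\[
\Cor(\bm Y)=\Big(\frac{\bm Y_i^\top\bm Y_j}{\|\bm Y_i\|\,\|\bm Y_j\|}\Big)_{i,j}.
\]
The array $(\bm X_i^\top\bm X_j)$ is distributed as $\Cor(\bm\Xi)$ under $\mu_{\alpha,p}$. Under $H_0$ it is distributed as $\Cor(\bm Z)$, where $\bm Z$ is an $n\times p$ standard Gaussian matrix. We write $\E_0$ and $\E_\mu$ for expectations under the two hypotheses.

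Put $v_n=2\sqrt{p\log n}$. A \emph{collision} is a triple $(i,j,k)$ with $i<j$ and $|\xi_{ik}\xi_{jk}|>v_n$. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the ordered absolute values of the entries of one column, and define
\[
q_n(v)=\Pb(\zeta_1\zeta_2>v),\qquad \lambda_n=p\,q_n(v_n).
\]
Thus $\lambda_n$ is the expected number of columns that contain a collision.

\subsection{Optimality of the packing test}

\begin{thm}\label{thm-opt}
Assume {\rm(S)} and {\rm(T)}, and let $n\to\infty$ with $\log n=o(p)$. If $\phi_n$ are invariant tests with $\E_0\phi_n\to\beta\in(0,1)$, then
\begin{equation}\label{envelope}
\E_\mu\phi_n\le 1-(1-\beta)e^{-\lambda_n}+o(1).
\end{equation}
Equality holds for the packing test of asymptotic size $\beta$. More generally, it holds if $\phi_n$ rejects whenever $P_n>\log\log n$.
\end{thm}

The packing test does not depend on $\mu$, so this one test is asymptotically most powerful against every law satisfying (S) and (T). By averaging over the orthogonal group, \eqref{envelope} also bounds the worst-case power of an arbitrary test when the coordinate frame of the alternative is unknown.

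For power-law tails the envelope has a closed form. If $\bar F(x)\sim c\,x^{-\alpha}$ and $\tau\in(0,\infty)$, Lemma \ref{lem-rv} gives
\begin{equation}\label{explicit}
n\sim\tau\,(p\log p)^{(\alpha-2)/4}\quad\Longrightarrow\quad \lambda_n\to\frac{c^2\tau^2}{2(\alpha-2)^{\alpha/2}} .
\end{equation}

\subsection{A Gaussian description of the angles}

For $v>0$, let $\bm H(v)$ be the $n\times n$ matrix with zero diagonal and entries
\[
H_{ij}(v)=\sum_{k=1}^p\xi_{ik}\xi_{jk}\one\{|\xi_{ik}\xi_{jk}|>v\},\qquad i\ne j .
\]
Set $\bm\Sigma(v)=\bm I_n+\bm H(v)/p$ if this matrix is positive definite, and $\bm\Sigma(v)=\bm I_n$ otherwise. We take $\bm Z$ independent of $\bm\Xi$, and write $\tv$ for the total variation distance between laws.

\begin{thm}\label{thm-equiv}
Under the assumptions of Theorem \ref{thm-opt}, suppose that $\lambda_n=O(1)$. Then, with probability tending to one, no two collisions share a row and $\bm I_n+\bm H(v_n)/p$ is positive definite. Moreover,
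\[
\tv\Big(\Cor(\bm\Xi),\ \Cor\big(\bm\Sigma(v_n)^{1/2}\bm Z\big)\Big)\to0 .
\]
\end{thm}

Every feature of $\mu$ other than the collisions disappears in the limit. This is not because large entries are scarce. At the critical sample size, $\bm\Xi$ has $p^{1/2+o(1)}$ entries above $p^{1/4}$, and all of them must be shown to leave no further trace on the angles.

\subsection{The detection boundary}

\begin{thm}\label{thm-boundary}
Let $\alpha>2$, assume {\rm(S)}, and let $p\to\infty$ with $\log n/\log p\to s\in(0,\infty)$. Suppose that $\xi$ is symmetric or that $\E\xi^3\ne0$, and put
\[
s_*=\begin{cases}\min\{(\alpha-2)/4,\ 1\}&\text{if $\xi$ is symmetric},\\ \min\{(\alpha-2)/4,\ 1/2\}&\text{if }\E\xi^3\neq0.\end{cases}
\]
\begin{itemize}
\item[\rm(i)] If $s<s_*$, then $\E_\mu\phi_n-\E_0\phi_n\to0$ for all invariant tests $\phi_n$.
\item[\rm(ii)] If $s>s_*$, there are invariant tests with $\E_0\phi_n\to0$ and $\E_\mu\phi_n\to1$.
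\item[\rm(iii)] If $s<(\alpha-2)/4$, the packing test of asymptotic size $\beta$ has limiting power $\beta$.
\end{itemize}
\end{thm}

Part (iii) is a consequence of \cite{HMY}. If $\alpha>6$, or if $\alpha>4$ and $\xi$ is skewed, there is therefore a range of $s$ in which the packing test is blind and another test is consistent.

Optimality also fails for $\alpha<2$. Let $\xi$ be symmetric with such a tail index. For $0<t<\alpha$ we have $\E|\sum_k\xi_{1k}\xi_{2k}|^t\le p(\E|\xi|^t)^2$, while each row has norm at least $p^{1/\alpha-o(1)}$ with probability tending to one. Hence $\sqrt p\,\bm X_1^\top\bm X_2\to0$ in probability. Two observations then suffice for a consistent test, but the power of the packing test tends to $0$ if $n$ grows slowly enough.

\section{Power enhancement}\label{sec-enh}

Given an invariant test $\phi_n$ of asymptotic size $\beta$, define
\[
\phi_n^+=\max\big\{\phi_n,\ \one\{P_n>\log\log n\}\big\}.
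\]
This is a screening rule of the kind introduced by Fan, Liao and Yao \cite{FLY}. By \eqref{null-tail} below, $\phi_n^+$ has asymptotic size $\beta$. It is at least as powerful as $\phi_n$ against every alternative, and by Theorem \ref{thm-opt} it attains \eqref{envelope}. When $\phi_n$ is the Rayleigh test, $\phi_n^+$ keeps the optimality of \cite{CPV1} against FvML alternatives and is also optimal against heavy tails. The level does not have to be split between the two goals.

The combination test of \cite{JP} rejects whenever $P_n$ exceeds a constant. In its range of validity $p\gg(\log n)^2$, it therefore attains \eqref{envelope} as well.

\section{Discussion}\label{sec-disc}

Theorem \ref{thm-equiv} reduces the non-null law of any invariant statistic to a Gaussian calculation. In particular, when $\lambda_n\to0$, every weak limit theorem for Gaussian sample correlation matrices holds for $\Cor(\bm\Xi)$.

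Several questions remain. We have not decided optimality at the endpoints of (T), or for asymmetric laws with $\E\xi^3=0$ and $4\le\alpha<6$. Assumption (S) is probably stronger than necessary. Finally, it would be interesting to find the exact envelope for symmetric laws with $\alpha>6$, where the transition occurs at $n=p^{1+o(1)}$.

\section{Proofs of the main results}\label{sec-proofs}

Put $r=4$ if $\xi$ is symmetric and $r=3$ otherwise, so that (T) reads $2<\alpha<2r-2$. We use a parameter $\eta>0$, which is chosen last, and set
\[
M=p^{1/4-\eta}.
\]
We write $A\lesssim B$ if $A\le p^{C\eta}B$ for large $p$, with $C$ independent of $\eta$. A quantity is \emph{small} if its absolute value is $\lesssim p^{-c}$ with $c>0$ independent of $\eta$. Thus a sum of $\lesssim1$ small quantities is small, and tends to $0$ once $\eta$ is small enough. A quantity is \emph{negligible} if it is $O(p^{-J})$ for every $J$. We abbreviate ``with probability tending to one'' to w.h.p., and we pass to subsequences without comment.

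The main step is the following proposition, which is proved in Section \ref{sec-prop}. It uses only an upper bound on the tail.

\begin{prop}\label{prop}
Let $\xi$ have mean $0$ and variance $1$, and assume {\rm(S)}. Suppose that $2<\alpha<2r-2$, $\bar F(x)\le x^{-\alpha+o(1)}$ and $n\le p^{(\alpha-2)/4+o(1)}$. Then, for all sufficiently small $\eta$,
\[
\tv\Big(\Cor(\bm\Xi),\ \Cor\big(\bm\Sigma(M^2)^{1/2}\bm Z\big)\Big)\to0 .
\]
Moreover, w.h.p.\ $\bm H(M^2)$ is the weighted adjacency matrix of a union of vertex-disjoint stars, with $\lesssim1$ edges and with weights $\lesssim\sqrt p$ in absolute value. Each star comes from one column and is centered at the row of its largest entry.
\end{prop}

Under these assumptions $\E|\xi|^{\alpha-\eta}<\infty$, so Markov's inequality gives
\begin{equation}\label{count}
\E\,\#\{(i,j,k): i<j,\ |\xi_{ik}\xi_{jk}|>M^2\}\lesssim n^2p^{1-\alpha/2}\lesssim1 .
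\end{equation}
In particular, $\bm H(M^2)=0$ w.h.p.\ if $n<p^{(\alpha-2)/8}$.

\subsection{Proof of Theorem \ref{thm-opt}}

Under $H_0$, the density of $\bm X_1^\top\bm X_2$ is at most $C\sqrt p\,(1-x^2)^{(p-3)/2}$. Hence $\Pb_0(|\bm X_1^\top\bm X_2|>t)\le C(t\sqrt p)^{-1}e^{-(p-1)t^2/2}$, and a union bound gives
\begin{equation}\label{null-tail}
\Pb_0(P_n>\log\log n)=\Pb_0\Big(\max_{i<j}|\bm X_i^\top\bm X_j|>v_n/p\Big)\le\frac{C}{\sqrt{\log n}} .
\end{equation}
So for large $n$ the packing test rejects whenever $P_n>\log\log n$. We may assume that $\lambda_n\to\lambda\in[0,\infty]$.

\emph{Case $\lambda<\infty$.} The probability of no collision is $(1-\lambda_n/p)^p\to e^{-\lambda}$. Write $\bm\Sigma=\bm\Sigma(v_n)$. By Theorem \ref{thm-equiv},
\[
\E_\mu\phi_n=e^{-\lambda}\beta+\E\big[\phi_n\big(\Cor(\bm\Sigma^{1/2}\bm Z)\big)\one\{\bm\Sigma\ne\bm I_n\}\big]+o(1),
\]
which proves \eqref{envelope}. Fix $\delta>0$. By Lemma \ref{lem-rv}(i), with probability at least $1-e^{-\lambda}-C\delta-o(1)$ there is a pair $i\ne j$ with $|\Sigma_{ij}|>(1+\delta)v_n/p$. The corresponding entry of $\Cor(\bm\Sigma^{1/2}\bm Z)$ is $\Sigma_{ij}+O_\Pb(p^{-1/2})$, and $p^{-1/2}=o(v_n/p)$. On this event $P_n>\log\log n$, apart from a set of vanishing probability. Letting $\delta\to0$ gives the equality.

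\emph{Case $\lambda=\infty$.} We show that $P_n>\log\log n$ w.h.p., for any $\alpha>2$. Put $q=q_n(4v_n)$. By Lemma \ref{lem-rv}(i), $pq\to\infty$. So w.h.p.\ there is a first column $k$ with $\zeta_1\zeta_2>4v_n$. Let $a$ and $b$ be its two largest entries, with $|a|\ge|b|$, and let $i,j$ be their rows.

Given $k$ and this column, the law of the other columns has density at most $(1-q)^{-(k-1)}$ with respect to their unconditional law. This bound exceeds $1/\delta$ with probability at most $\delta$. Hence, with column $k$ deleted, rows $i$ and $j$ have squared norms $(1+o_\Pb(1))p$ and inner product $O_\Pb(\sqrt p)$. It follows that
\[
|\bm X_i^\top\bm X_j|\ge\Big(\frac12+o_\Pb(1)\Big)\min\Big\{1,\frac{|a|}{\sqrt p}\Big\}\min\Big\{1,\frac{|b|}{\sqrt p}\Big\}.
\]
This exceeds $v_n/p$ if $|a|\le\sqrt p$. Since $v_n/p\to0$, it also does so if $|a|>\sqrt p$ and $|b|\ge\log n$. If $n\le p^{(\alpha-2)/4}$, then $np\bar F(\sqrt p)\to0$, so $|a|\le\sqrt p$ w.h.p. Otherwise $p\le n^C$, and w.h.p.\ every column has two entries larger than $\log n$ in absolute value. \hfill$\square$

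\subsection{Proof of Theorem \ref{thm-equiv}}

By Lemma \ref{lem-rv}(ii), Proposition \ref{prop} applies, and w.h.p.\ no star of $\bm H(M^2)$ has two edges of absolute weight above $v_n/2$. This gives the first assertion. By \eqref{count} we may assume that $n\ge p^{(\alpha-2)/8}$.

Fix $\delta\in(0,1/4)$. By Lemma \ref{lem-rv}(i), outside an event of probability $C\delta+o(1)$, no absolute weight lies in $((1-\delta)v_n,v_n]$. Condition on the isomorphism class of the weighted graph, and assume that it has all these properties. Since the rows of $\bm\Xi$ are exchangeable, the graph is placed uniformly at random in $\{1,\dots,n\}$.

We pass from $\bm H(M^2)$ to $\bm H(v_n)$ by deleting edges one at a time. We first delete those of absolute weight at most $v_n/2$, each of which has a leaf as an endpoint. The remaining edges are disjoint, and we then delete those of absolute weight at most $(1-\delta)v_n$. We bound the effect of each deletion on the law of $\bm Y=\bm\Sigma^{1/2}\bm Z$, where $\bm\Sigma$ is the current covariance matrix. Let $\varrho$ be the entry of $\bm\Sigma$ to be deleted, and $(I,J)$ its position.

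\emph{An edge of the first kind, with leaf $J$.} Condition on the positions of the other vertices of the graph, which form a set $T\ni I$, and on the rows $\bm Y_T$. Their law is not changed by the deletion. After the deletion, the other rows are standard Gaussian. Before it, one of them, chosen uniformly, has law $N(\bm m,\sigma^2\bm I_p)$, where
\[
\bm m=\varrho\,(\bm\Sigma_{TT}^{-1}\bm Y_T)_I,\qquad \sigma^2=1-\varrho^2(\bm\Sigma_{TT}^{-1})_{II}.
\]
Here $\|\bm\Sigma_{TT}-\bm I\|\to0$. Replacing $\sigma^2$ by $1$ costs $O(\sqrt p\,\varrho^2)$ in total variation, which is small. Outside a negligible event, $\|\bm m\|^2\le(1+o(1))p\varrho^2\le(1+o(1))\log n$. The $N=n-|T|$ possible shifts are orthogonal, so Lemma \ref{lem-shift} bounds the remaining cost by $Cn^{-c}$.

\emph{An edge of the second kind.} Condition on the positions of the other edges. Split the free rows at random into two halves, with $I$ in the first and $J$ in the second. Given the split, $(I,J)$ is uniform over $N\ge n^2/5$ pairs. Condition also on the rows in the first half, which are standard Gaussian whatever $(I,J)$ is. After the same change of variance, the only effect of the edge is to shift row $J$ by $\varrho\bm Y_I$. Outside a negligible event, the $N$ possible shifts have squared norms at most
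\[
(4+o(1))(1-\delta)^2\log n\le2(1-\delta)\log N,
\]
and their mutual inner products are at most $\varrho^2\max_{i\ne i'}|\bm Y_i^\top\bm Y_{i'}|\le p^{-1/4}$. By Lemma \ref{lem-shift} the cost is at most $Cp^{-c\delta^2}$.

There are $\lesssim1$ deletions, so the total cost tends to $0$ if $\eta$ is small enough in terms of $\delta$. With Proposition \ref{prop}, the upper limit of the distance in the theorem is at most $C\delta$. Let $\delta\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-boundary}}

(i) Choose $\alpha'$ with $4s+2<\alpha'<\min\{\alpha,2r-2\}$, and apply Proposition \ref{prop} with $\alpha'$ in place of $\alpha$. By the first bound in \eqref{count}, $\bm\Sigma(M^2)=\bm I_n$ w.h.p.\ for small $\eta$.

(ii) If $s>(\alpha-2)/4$, then $\lambda_n\to\infty$ by Lemma \ref{lem-rv}(ii). The test $\one\{P_n>\log\log n\}$ then works, by \eqref{null-tail} and the case $\lambda=\infty$ above.

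If $s>1$, use the statistic
\[
\sup_{\|\bm\theta\|=1,\ x\in\mathbb{R}}\Big|\frac1n\sum_{i=1}^n\one\{\sqrt p\,\bm\theta^\top\bm X_i\le x\}-\Phi(x)\Big|,
\]
where $\Phi$ is the standard normal distribution function. Half-spaces have VC dimension $p+1=o(n)$, so it tends to $0$ in probability under $H_0$. Under $\mu_{\alpha,p}$, the choice $\bm\theta=\bm e_1$ keeps it away from $0$, because $\xi$ is not Gaussian.

It remains to treat $\alpha>4$, $\E\xi^3\ne0$ and $s>1/2$. Let $U_n$ be the U-statistic with kernel $h(\bm x,\bm y)=(\sqrt p\,\bm x^\top\bm y)^3$. Under $H_0$ its terms are centered and uncorrelated, so $U_n=O_\Pb(1/n)$. Under $\mu_{\alpha,p}$, we have $\Pb(\|\bm\xi\|^2<p/2)\le e^{-cp}$. This gives $p^{3/2}\E X_{11}^3\to\E\xi^3$ and $\E\|\bm X_1\|_4^4\le C/p$. Therefore
\[
m:=\E h=p^{3/2}\|\E\bm X_1^{\otimes3}\|^2\ge p^{5/2}(\E X_{11}^3)^2\ge cp^{-1/2}.
\]
For a unit vector $\bm x$, the Fuk--Nagaev inequality \cite{Nagaev} gives $\Pb(|\bm x^\top\bm\xi|>t)\le C\|\bm x\|_4^4t^{-4}+2e^{-ct^2}$. Integrating against $t^5$ over $[0,\sqrt p]$ yields $\E h^2\le C+Cp\,\E\|\bm X_1\|_4^4\le C$. The integral operator $\mathcal H$ with kernel $h$ is positive semidefinite on $L^2(\mu_{\alpha,p})$, so $\|\mathcal H1\|^2\le\|\mathcal H\|\langle1,\mathcal H1\rangle\le Cm$. Hence $\mathrm{Var}(U_n)\le C(n^{-2}+m/n)$. As $nm\to\infty$, we obtain $nU_n\to\infty$ in probability.

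(iii) Choose $t$ with $4s+2<t<\alpha$. Then $\E|\xi|^t<\infty$ and $n=O(p^{(t-2)/4})$. Under these conditions, \cite[Corollary 3.8]{HMY} states that the largest and smallest off-diagonal entries of $\Cor(\bm\Xi)$ have independent Gumbel limits, with a normalization that does not depend on the law of $\xi$. The same limits hold for $\Cor(\bm Z)$, which proves the claim. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{sec-prop}

We first show that a positive fraction of the columns may be taken to be exactly Gaussian. These form a block whose rows are spherically symmetric. We then enlarge the block one column at a time, keeping the length of every row fixed. Keeping the lengths removes the first-order effect of a non-Gaussian column, and the remaining errors can be summed.

Put $\gamma=\min\{\alpha,r\}$ and $\ve=M^{-2\gamma}$. Since $2<\alpha<2r-2$, the three quantities
\begin{equation}\label{small}
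np\ve\lesssim p^{-(2\gamma-\alpha-2)/4},\qquad \frac{nM^{(4-\alpha)_+}}{p},\qquad \frac{nM^{(2r-4-\alpha)_+}}{p^{(r-2)/2}}
\end{equation}
are small. For a law $\pi$ on $\mathbb{R}$ and $w>0$, define
\begin{equation}\label{def-e}
\begin{gathered}
a(\pi)=\int x\,d\pi,\qquad b(\pi)=\int(x^2-1)\,d\pi,\qquad m(\pi)=\int(1+|x|^r)\,d\pi,\\
e_w(\pi)=w\,a(\pi)^2+w^2b(\pi)^2+w^rm(\pi)^2 .
\end{gathered}
\end{equation}
Let $\pi_{[B]}$ denote $\pi$ conditioned on $[-B,B]$. For $1\le B\le M$ and $\pi=\mu_{[B]}$, the tail bound gives
\begin{equation}\label{moments}
|a(\pi)|\lesssim B^{1-\alpha},\qquad |b(\pi)|\lesssim B^{2-\alpha},\qquad \int|x|^l\,d\pi\lesssim B^{(l-\alpha)_+}\quad(l\le4).
\end{equation}
Consequently
\begin{equation}\label{e-bound}
e_w(\pi)\lesssim B^{-2\gamma}\qquad\text{for }w\le B^{-2}.
\end{equation}

\subsection*{Step 1: The large entries}

For column $k$, put $A_k=\max\{M,\max_j|\xi_{jk}|\}$ and $B_k=M^2/A_k$. Call the entry $\xi_{jk}$ \emph{exceptional} if $|\xi_{jk}|>B_k$. A column is \emph{light}, \emph{single} or \emph{multiple} if it has no, exactly one, or at least two exceptional entries. Columns that are not light are called \emph{heavy}. They are the columns with $A_k>M$.

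Let $\mathcal F$ record the positions and values of the exceptional entries. Given $\mathcal F$, the other entries are independent, and those in column $k$ have law $\mu_{[B_k]}$. If two entries of a column have product larger than $M^2$ in absolute value, both are exceptional. So $\bm H(M^2)$ is a function of $\mathcal F$.

Let $E_*$ be the set of rows that have an exceptional entry in a multiple column. Put $T_j=\sum_k\xi_{jk}^2\one\{|\xi_{jk}|>M\}$ and $\bar A=p^{(\alpha+2)/(4\alpha)+\eta}$, and note that $\bar A^2/p$ is small. The following hold w.h.p.
\begin{itemize}
\item[(a)] $\max_kA_k\le\bar A$, and no product of two entries of a column exceeds $p^{1/2+\eta}$ in absolute value.
\item[(b)] $\sum_{k\text{ heavy}}(A_k/M)^\gamma\lesssim\sqrt p$.
\item[(c)] $p^{-2}\sum_jT_j^2$ is small.
\item[(d)] In each column, the second and third largest exceptional entries, if present, are at most $p^{1/4+\eta}$ and $p^{1/4-1/50}$ in absolute value.
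\item[(e)] $|E_*|\lesssim1$, and distinct multiple columns have disjoint sets of exceptional rows.
\end{itemize}
Indeed, (a) is a union bound. So is (d), since $n\bar F(p^{1/4+x})\le p^{-1/2-\alpha x+o(1)}$ and $3\alpha/50<1/2$. For (b) and (c), discard the entries above $\bar A$. The sum in (b) then has mean $\lesssim npM^{-\alpha}\lesssim\sqrt p$. Also $\E T_j\lesssim pM^{2-\alpha}$, $nM^{2-\alpha}\lesssim1$ and $\E T_j^2\le(\E T_j)^2+\bar A^2\E T_j$. So the quantity in (c) has mean $\lesssim M^{2-\alpha}+\bar A^2/p$.

For (e), by \eqref{count} the multiple columns have $\lesssim1$ exceptional entries in total, and none if $n<p^{(\alpha-2)/8}$. Given their sizes, the sets of exceptional rows are independent and uniform. They therefore overlap with probability $\lesssim1/n$.

By (d), a product larger than $M^2$ involves the largest entry of its column. With (a) and (e), this proves the description of $\bm H(M^2)$.

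\subsection*{Step 2: Creating Gaussian columns}

Let $\mathcal N$ be the standard normal law. By (S), $f(x)\ge f(0)e^{-C|x|}$. Hence there is a fixed $\vartheta\in(0,1/2)$ such that
\[
\mu_{[M]}=\vartheta\,\mathcal N_{[M]}+(1-\vartheta)\nu
\]
for a probability law $\nu$. The laws $\nu$ and $\mathcal N_{[M]}$ satisfy \eqref{moments} and \eqref{e-bound} with $B=M$, and they are symmetric if $r=4$. In a light column, each entry chooses between $\mathcal N_{[M]}$ and $\nu$ independently. We show that the whole column may make one common choice.

Let $p_1=\lfloor p/2\rfloor$. Define a matrix $\bm W$ from $\bm\Xi$ by resampling each light column of index $k>p_1$ from
\begin{equation}\label{mixture}
\vartheta\,\mathcal N_{[M]}^{\otimes n}+(1-\vartheta)\nu^{\otimes n}.
\end{equation}
We claim that
\begin{equation}\label{sync}
\tv(\bm\Xi\bm\Xi^\top,\bm W\bm W^\top)\to0 .
\end{equation}

The first $p_1$ columns provide smoothing, through the reverse heat flow of \cite{EPRSY}. Put $t=p^{-\eta}$, fix an integer $J\ge3/\eta$, and let $g_t=\sum_{j<J}(-t/2)^jf^{(2j)}/j!$. By (S), $g_t$ is a probability density for large $p$. If $\varphi_t$ is the $N(0,t)$ density, then
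\[
\frac{d}{dt}(g_t*\varphi_t)=\frac{(-t/2)^{J-1}}{2(J-1)!}\,f^{(2J)}*\varphi_t,
\qquad\text{so}\qquad \|g_t*\varphi_t-f\|_1=O(p^{-3}).
\]
At a cost $o(1)$, we may thus replace the first $p_1$ columns of both matrices by $\bm V+\sqrt t\,\bm Z_1$, where $\bm Z_1$ is standard Gaussian and independent of $\bm V$. Multiply this block on the right by an orthogonal matrix, depending on $\bm V$, that makes the last $p_1-n$ columns of $\bm V$ vanish. Its Gram matrix is then seen to be $t\bm Z_2\bm Z_2^\top$ plus an independent term, where $\bm Z_2$ is $n\times(p_1-n)$ standard Gaussian.

We exchange the remaining columns one at a time. For \eqref{sync}, it suffices to show that the law of the Gram matrix of $(\bm Z_2,\bm x/\sqrt t)$ changes by $\lesssim n\ve$ when the law of the column $\bm x$ is changed from $\mu_{[M]}^{\otimes n}$ to \eqref{mixture}.

For $s\in[0,1]$, let $\pi_s$ be the law of $x/\sqrt t$ when $x\sim(1-s)\mathcal N_{[M]}+s\nu$. Apply a common Haar rotation to the rows, which does not change the Gram matrix. If the last column has i.i.d.\ entries with law $\pi_s$, the result has the law $\mathsf P_{\bm\pi}$ of Lemma \ref{lem-second}. Here $\bm\pi=(\pi_s,\dots,\pi_s)$, $Q$ is Gaussian, $d=p_1-n+1$, $\bm c=0$ and $w=p^{-1/2+\eta}$. Admissibility follows from $wM^2=t$ and \eqref{small}.

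Let $L_s$ be the function given by that lemma, and put $K(s,s')=K_u(\pi_s,\pi_{s'})$. The signed measure $\Lambda=\delta_{1-\vartheta}-\vartheta\delta_0-(1-\vartheta)\delta_1$ annihilates affine functions. Up to negligible terms, the squared distance that we want is therefore at most
\begin{equation}\label{fourth}
\Big\|\int L_s\,d\Lambda(s)\Big\|_2^2=\E\Big[\one\{|u|\le w\}\iint K^n\,d\Lambda\,d\Lambda\Big]\le C\sup_{|u|\le w,\ s,s'}\big|\partial_s^2\partial_{s'}^2K^n\big| .
\end{equation}
The function $K$ is affine in each variable, so its derivatives are differences of its values. We have $b(\pi_s)=t^{-1}-1+b_s$ with $|b_s|\lesssim M^{2-\alpha}$, and each of $wa(\pi_s)^2$, $w^2b_s^2$ and $w^rm(\pi_s)^2$ is $\lesssim\ve$. Thus \eqref{K-exp} gives
\[
|K-1|\lesssim\ve+w^2,\qquad |\partial_sK|+|\partial_{s'}K|\lesssim\ve+w\sqrt\ve,\qquad |\partial_s\partial_{s'}K|\lesssim\ve .
\]
Since $n\ve$ and $nw^2$ are small, all powers $K^l$ with $0\le l\le n$ are at most $2$. Differentiating,
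\[
\big|\partial_s^2\partial_{s'}^2K^n\big|\le C\big(n|\partial_s\partial_{s'}K|+n^2|\partial_sK\,\partial_{s'}K|\big)^2\lesssim(n\ve)^2 .
\]
Together with \eqref{fourth} and \eqref{small}, this proves \eqref{sync}.

At a negligible cost we now replace the columns of $\bm W$ drawn from $\mathcal N_{[M]}^{\otimes n}$ by standard Gaussian columns, which we still call light. Their number $k_0$ is at least $\vartheta p/3$ w.h.p.

From now on we condition on $\mathcal F$, on the choices made in \eqref{mixture}, and on all entries that lie both in a row of $E_*$ and in a multiple column. The non-exceptional ones among these last entries number $\lesssim1$ and have bounded second moments. So w.h.p.
\begin{itemize}
\item[(f)] the sum of their squares is $\lesssim1$.
\end{itemize}
We assume (a)--(f) and $k_0\ge\vartheta p/3$. All bounds below are uniform over such configurations. The entries not fixed by the conditioning are independent.

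\subsection*{Step 3: Enlarging the spherical block by one column}

Order the columns as follows: Gaussian, other light, single, multiple. Let $k_1$ be the number of columns that are not multiple. For $k_0\le k\le p$, form $\bm W^{[k]}$ by applying an independent Haar rotation to the first $k$ coordinates of each row of $\bm W$. For rows in $E_*$, we rotate only the first $\min\{k,k_1\}$ coordinates. Then $\bm W^{[k_0]}$ has the law of $\bm W$.

Fix $d\in(k_0,p]$, and let $\Delta_d$ be the total variation distance between the Gram matrices of $\bm W^{[d-1]}$ and $\bm W^{[d]}$. Let $E$ be empty if column $d$ is light, its exceptional row if it is single, and $E_*$ if it is multiple. Write $x_j=W_{jd}$. For $j\notin E$, the $x_j$ have a common law $\pi$ on $[-B_d,B_d]$ that satisfies \eqref{moments} and \eqref{e-bound}. Put
\[
w=w_d=p^{-\eta}B_d^{-2}=p^{3\eta-1}A_d^2,\qquad \rho_{j,d}^2=\sum_{k\le d}W_{jk}^2,\qquad D=\max_{k_0\le k\le p}\E\sum_{j=1}^n\Big(\frac{\rho_{j,k}^2}{k}-1\Big)^2 .
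\]
Note that $p^{-1/2+\eta}\le w\le p^{-\eta}$. We claim that, up to negligible terms,
\begin{equation}\label{one-step}
\Delta_d\le\begin{cases}C\big(ne_w(\pi)+w^2D\big)&\text{if column $d$ is light},\\[2pt] C\big(ne_w(\pi)+w^2D\big)^{1/2}&\text{if column $d$ is heavy}.\end{cases}
\end{equation}

Let $\bm Y$ consist of the first $d$ columns of $\bm W^{[d-1]}$. Form $\bm Y'$ by applying an independent Haar rotation of $\mathbb{R}^d$ to each row of $\bm Y$ outside $E$. The Gram matrix of $\bm Y'$ has the same law as that of the first $d$ columns of $\bm W^{[d]}$. For a single column this holds because a rotation of the one row in $E$ can be undone by a common rotation of all rows. The later columns add an independent term, so $\Delta_d\le\tv(\bm Y\bm Y^\top,\bm Y'\bm Y'^\top)$.

For $j\notin E$, write $\rho_{j,d}^2=V_j+S_j$, where $V_j=x_j^2+\sum_{k\le k_0}W_{jk}^2$. Condition on all $V_j$ and $S_j$, and on the rows $\bm Y_E$. Outside a negligible event,
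\[
|V_j-k_0|\le p^{1/2+\eta}\quad\text{for all }j\notin E,\qquad \bm Y_E\bm Y_E^\top\succeq cp\,\bm I .
\]
For the second bound, the rotated parts of the $\lesssim1$ rows in $E$ have squared lengths at least $k_0/2$ and mutual cosines at most $p^{-1/4}$ in absolute value. The unrotated parts add a positive semidefinite matrix.

Let $\bm c$ be the projection of the last basis vector $\bm e_d$ on the span of the rows in $E$. By (d), (e) and (f), we have $\|\bm x_E\|^2\le3A_d^2$. Hence
\[
\|\bm c\|^2=\bm x_E^\top(\bm Y_E\bm Y_E^\top)^{-1}\bm x_E\le CA_d^2/p\le w/2 .
\]
Multiply each row $j\notin E$ by the known factor $\sigma_j=\sqrt d/\rho_{j,d}\le C$, and let $\pi_j$ be the conditional law of $\sigma_jx_j$. Then apply to all rows a common rotation, chosen from the Haar measure on the rotations that fix the rows in $E$. It sends $\bm e_d$ to a random vector $\bm\theta$ of the form \eqref{theta}. The rows of $\bm Y$ outside $E$ now have the law $\mathsf P_{\bm\pi}$ of Lemma \ref{lem-sphere}, with $\bm\pi=(\pi_j)_{j\notin E}$. The corresponding rows of $\bm Y'$ are i.i.d.\ uniform on $\sqrt d\,\mathbb{S}^{d-1}$.

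It remains to describe $\pi_j$. Let $h$ be the $\chi^2_{k_0}$ density. The conditional law of $x_j$ has a density proportional to $h(V_j-x^2)$ with respect to $\pi$. On $[V_j-M^2,V_j]$ we have
\[
|(\log h)'(y)|=\frac{|k_0-2-y|}{2y}\le Cp^{-1/2+\eta}\le Cw .
\]
Since $wx^2\le p^{-\eta}$ on the support of $\pi$, this density is even, is at most $2$, and equals $1+O(w(1+x^2))$. By \eqref{small} and \eqref{moments}, $\bm\pi$ is admissible. Moreover $m(\pi_j)\le Cm(\pi)$, and
\[
|a(\pi_j)|\le C\big(|a(\pi)|+w\,m(\pi)\big),\qquad |b(\pi_j)|\le C\big(|b(\pi)|+w^{(r-2)/2}m(\pi)+|\sigma_j^2-1|\big).
\]
In the last bound we used $x^4\le w^{-1/2}|x|^3$ when $r=3$. When $r=4$ we have $a(\pi_j)=0$. In both cases
\[
e_w(\pi_j)\le Ce_w(\pi)+Cw^2\big(\rho_{j,d}^2/d-1\big)^2 .
\]
Now apply Lemma \ref{lem-sphere}, noting that $\bm\theta$ is uniform when $E$ is empty. Averaging over the conditioning, with Jensen's inequality in the heavy case, gives \eqref{one-step}.

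\subsection*{Step 4: Summing the errors}

We first bound $D$. Write $\rho_{j,d}^2-d=\sum_{k\le d}(W_{jk}^2-1)$. The fixed entries above $M$ contribute at most $T_j$. The other fixed entries contribute $\lesssim M^2\le\sqrt p$. There are $\lesssim\sqrt p$ heavy columns by (b). So by \eqref{moments}, the random entries contribute a term whose mean is $\lesssim pM^{2-\alpha}+\sqrt p$ in absolute value and whose variance is $\lesssim pM^{(4-\alpha)_+}$. Thus
\[
D\lesssim p^{-2}\sum_jT_j^2+nM^{4-2\alpha}+\frac{nM^{(4-\alpha)_+}}{p}.
\]
This is small by (c), \eqref{small} and $nM^{4-2\alpha}\lesssim p^{-(\alpha-2)/4}$.

For a light column, $e_w(\pi)\lesssim\ve$ and $w^2\lesssim1/p$. For a heavy column, $e_w(\pi)\lesssim\ve(A_d/M)^{2\gamma}$ and $w\lesssim p^{-1/2}(A_d/M)^2$. Since $\gamma>2$, (b) and \eqref{one-step} give
\[
\sum_{d=k_0+1}^p\Delta_d\lesssim np\ve+D+\sqrt{np\ve}+\sqrt D,
\]
up to a negligible term. This is small, so we may replace $\Cor(\bm W)$ by $\Cor(\bm W^{[p]})$.

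\subsection*{Step 5: The remaining rows}

Write $\bm H=\bm H(M^2)$ and $\bm\Sigma=\bm\Sigma(M^2)$. In both $\bm W^{[p]}$ and $\bm\Sigma^{1/2}\bm Z$, the rows outside $E_*$ have i.i.d.\ uniform directions, independent of the rows in $E_*$. The two correlation matrices are therefore obtained from their $E_*\times E_*$ blocks by the same Markov kernel. It suffices to show that, for both blocks, the entries above the diagonal multiplied by $\sqrt p$ are within $o(1)$ in total variation of
\begin{equation}\label{target}
\bigotimes_{i<j}N(H_{ij}/\sqrt p,\,1).
\end{equation}

We use the following theorem \cite{BDER,JL}. Let $\bm S_k$ be a standard Wishart matrix of size $N$ with $k$ degrees of freedom. Let $\bm G$ be symmetric with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. If $N^3/k\to0$, then $\tv(\bm S_k,k\bm I+\sqrt k\,\bm G)\to0$. We apply it with $N=|E_*|\lesssim1$.

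Row $j\in E_*$ of $\bm W^{[p]}$ is $(\rho_{j,k_1}\bm U_j,\bm y_j)$. Here the $\bm U_j$ are i.i.d.\ uniform on $\mathbb{S}^{k_1-1}$, and $\bm y_j$ holds the entries in the multiple columns. The first block thus has entries
\[
\frac{1}{\rho_{i,p}\,\rho_{j,p}}\Big(\rho_{i,k_1}\rho_{j,k_1}\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}}+\bm y_i^\top\bm y_j\Big),
\]
with $\bm S=\bm S_{k_1}$ independent of the lengths. By (a), (d), (e) and (f), the quantities $\|\bm y_j\|^2/p$ and $(\bm y_i^\top\bm y_j-H_{ij})/\sqrt p$ for $i\ne j$ are small, and $|H_{ij}|\lesssim\sqrt p$. Since $D$ is small and $p-k_1\lesssim1$, w.h.p.\ all $\rho_{j,k_1}^2/p-1$ are small. Replace $\bm S$ by $k_1\bm I+\sqrt{k_1}\bm G$, and condition on its diagonal and on the lengths. The rescaled entries are then independent and normal. W.h.p.\ their means and variances differ from those in \eqref{target} by small amounts. As there are $\lesssim1$ entries, the distance to \eqref{target} tends to $0$.

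For the second block, restrict $\bm\Sigma$ to $E_*$. The Gram matrix $\bm\Sigma^{1/2}\bm S_p\bm\Sigma^{1/2}$ may be replaced by $p\bm\Sigma+\sqrt p\,\bm\Sigma^{1/2}\bm G\bm\Sigma^{1/2}$. The linear map $\bm G\mapsto\bm\Sigma^{1/2}\bm G\bm\Sigma^{1/2}$ acts in dimension $\lesssim1$ and is within $\lesssim p^{-1/2}$ of the identity. So we may further replace the Gram matrix by $p\bm I+\bm H+\sqrt p\,\bm G$. Conditioning on the diagonal as before leads to \eqref{target}. \hfill$\square$

\section{Technical results}\label{sec-tech}

\begin{lemma}\label{lem-rv}
Let $\bar F$ be continuous and regularly varying with tail index $\alpha>2$, and let $n\to\infty$ with $\log n=o(p)$.
\begin{itemize}
\item[\rm(i)] For fixed $s\ge1$, $q_n(v/s)\le(s^\alpha+o(1))q_n(v)$ as $v\to\infty$, uniformly in $n$.
\item[\rm(ii)] If $\lambda_n=O(1)$, then $n\le p^{(\alpha-2)/4+o(1)}$ and $\Pb(\zeta_1\zeta_3>v_n/2)=o(1/p)$.
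\item[\rm(iii)] If $\bar F(x)\sim cx^{-\alpha}$, then \eqref{explicit} holds.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-rv}.}
Let $Y_1\ge Y_2$ be the two largest of $n-1$ independent copies of $|\xi|$. Then
\begin{equation}\label{q-formula}
q_n(v)=n\,\E\bar F\big(\max\{Y_1,v/Y_1\}\big).
\end{equation}
The argument of $\bar F$ is at least $\sqrt v$, and it decreases by a factor of at most $s$ when $v$ is replaced by $v/s$. This proves (i).

For (ii), note that $q_n(v_n)\ge\Pb(\zeta_2>\sqrt{v_n})\ge c\min\{1,n\bar F(\sqrt{v_n})\}^2$. Hence $n\le p^{-1/2}(p\log n)^{\alpha/4+o(1)}$. This shows first that $n\le p^C$, and then the stated bound.

Choose $a_n$ with $n\bar F(a_n)=1$, and put $x_n=v_n/a_n$. The bound on $n$ gives $x_n/a_n\to\infty$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, for large $n$ and all $s\ge1$,
\[
\bar F(x_n/s)\le Cs^{3\alpha/2}\bar F(x_n),\qquad \Pb(Y_2>sa_n)\le\big(n\bar F(sa_n)\big)^2\le Cs^{-7\alpha/4}.
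\]
Therefore $\Pb(\zeta_1\zeta_3>v_n/2)\le n\E\bar F(v_n/(2Y_2))\le Cn\bar F(x_n)$. On the other hand, $Y_1/a_n$ converges in law to a Fr\'echet variable $\Theta$ of index $\alpha$. By \eqref{q-formula} and Fatou's lemma,
\[
\liminf\frac{q_n(v_n)}{n\bar F(x_n)}\ge\E\Theta^\alpha=\infty .
\]
So $n\bar F(x_n)=o(1/p)$, which completes (ii).

For (iii), the variables $U_l=\bar F(\zeta_l)$ are uniform order statistics, and $U_2\le n^{-1/2}$ outside a negligible event. Hence $U_1U_2=(c^2+o(1))(\zeta_1\zeta_2)^{-\alpha}$. If $n^2z\to0$, then
\[
\Pb(U_1U_2<z)=\int_0^1n(n-1)(1-y)^{n-2}\min\{y,z/y\}\,dy\sim\frac{n^2z}{2}\log\frac1{n^2z}.
\]
Take $z\sim c^2v_n^{-\alpha}$. Since $v_n^2\sim(\alpha-2)p\log p$, we have $n^2z\sim c^2\tau^2(\alpha-2)^{-\alpha/2}/(p\log p)$, and \eqref{explicit} follows. \hfill$\square$

\medskip
The next lemma is a standard truncated second moment bound; see \cite{IS} for the method.

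\begin{lemma}\label{lem-shift}
Let $\delta\in(0,1)$, and let $\bm m_1,\dots,\bm m_N$ satisfy $\|\bm m_i\|^2\le2(1-\delta)\log N$ and $|\bm m_i^\top\bm m_j|\le z\le1$ for $i\ne j$. Then
\[
\tv\Big(\frac1N\sum_{i}N(\bm m_i,\bm I),\ N(0,\bm I)\Big)\le C\big(N^{-\delta^2/32}+\sqrt z\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-shift}.}
Let $L_i$ be the density of $N(\bm m_i,\bm I)$ with respect to $N(0,\bm I)$, and put $\tilde L_i=L_i\one\{L_i\le N^{1-\delta/2}\}$. Under $N(\bm m_i,\bm I)$, $\log L_i$ is normal with mean $\|\bm m_i\|^2/2$ and variance $\|\bm m_i\|^2$. With expectations under $N(0,\bm I)$, this gives $\E(L_i-\tilde L_i)\le N^{-\delta^2/16}$. Also $\E\tilde L_i^2\le N^{1-\delta/2}$, and $\E\tilde L_i\tilde L_j\le e^z$ for $i\ne j$. Thus
\[
\E\Big(\frac1N\sum_i\tilde L_i-1\Big)^2\le N^{-\delta/2}+e^z-1+2N^{-\delta^2/16},
\]
and the Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

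\medskip
The last three lemmas share the following setting. Fix $\eta>0$, $c_0>0$ and $r\in\{3,4\}$, and let $p$ be large. Let $c_0p\le d\le p$ and $p^{-1/2+\eta}\le w\le p^{-\eta}$, and put $\psi(x)=1+|x|^{2r-4}$. Let $Q$ be either $N(0,\bm I_d)$, in which case we set $\iota=0$, or the uniform law on $\sqrt d\,\mathbb{S}^{d-1}$, in which case we set $\iota=1$.

Take $\bm Y\sim Q$ and two unit vectors with inner product $u\in(-1,1)$. Let $\mathcal M_u(x,y)$ be the joint density of the projections of $\bm Y$ on these vectors, divided by the product of the marginal densities. Put $\mathcal K_u=\mathcal M_u$ if $r=3$, and $\mathcal K_u(x,y)=\frac12\big(\mathcal M_u(x,y)+\mathcal M_u(x,-y)\big)$ if $r=4$.

\begin{lemma}\label{lem-kernel}
Let $x^2,y^2\le1/w$. For all $u$,
\begin{equation}\label{kernel-bound}
\mathcal K_u(x,y)\le(1-u^2)^{-1/2}\exp\big\{C\max\{|u|,w\}^{r-2}\big(\psi(x)+\psi(y)\big)\big\}.
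\end{equation}
For $|u|\le w$,
\begin{equation}\label{kernel-exp}
\mathcal K_u(x,y)=1+\one\{r=3\}\,uxy+\frac12\Big(u^2-\frac\iota d\Big)(x^2-1)(y^2-1)+O\big(w^r(1+|x|^r)(1+|y|^r)\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-kernel}.}
Put
\[
g=\frac{x^2+y^2-2uxy}{1-u^2}-x^2-y^2,\qquad\text{so that } g\ge-2uxy .
\]
In the Gaussian case, $\mathcal M_u=(1-u^2)^{-1/2}e^{-g/2}$. On the sphere, one coordinate has density proportional to $(1-x^2/d)^{(d-3)/2}$, and two coordinates have density $\frac{d-2}{2\pi d}\big(1-(x^2+y^2)/d\big)^{(d-4)/2}$. This gives
\begin{align*}
\mathcal M_u&=\frac{\mathcal M_0}{\sqrt{1-u^2}}\Big(1-\frac{g}{d-x^2-y^2}\Big)_+^{(d-4)/2},\\
\mathcal M_0&=\frac{C_d}{\sqrt{(1-x^2/d)(1-y^2/d)}}\Big(1-\frac{x^2y^2}{(d-x^2)(d-y^2)}\Big)^{(d-4)/2},
\end{align*}
where $C_d=\frac{(d-2)\Gamma((d-1)/2)^2}{2\Gamma(d/2)^2}=1-\frac1{2d}+O(d^{-2})$.

Let $l=1$ in the Gaussian case and $l=(d-4)/(d-x^2-y^2)\in(0,2]$ on the sphere. In both cases
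\[
\mathcal M_u\le(1-u^2)^{-1/2}\exp\{l\,uxy+C(1+x^2+y^2)/d\}.
\]
Now $l\,uxy\le|u|(x^2+y^2)$, $\cosh(l\,uxy)\le\exp\{u^2(x^4+y^4)\}$ and $1/d\le w^2$. This proves \eqref{kernel-bound}.

For \eqref{kernel-exp}, put $z=w(1+|x|)(1+|y|)\le4$. Then $g=O(z)$, $l=1+O(z^2)$ and $g^2/d=O(z^4)$. Expanding the logarithms,
\[
\log\mathcal M_u=\frac{l\,uxy}{1-u^2}+\frac{u^2}{2}(1-x^2-y^2)-\frac{\iota}{2d}(x^2-1)(y^2-1)+O(z^4).
\]
The first term is odd in $y$ and equals $uxy+O(z^3)$. The next two are even in $y$ and are $O(z^2)$. Exponentiating gives the claim for $r=3$. Averaging over the sign of $y$ turns the exponential of the first term into $1+u^2x^2y^2/2+O(z^4)$, which gives the claim for $r=4$. \hfill$\square$

\medskip
Next, let
\begin{equation}\label{theta}
\bm\theta=\bm c+\sqrt{1-\|\bm c\|^2}\;\bm\omega .
\end{equation}
Here $\bm c\in\mathbb{R}^d$ is fixed with $\|\bm c\|^2\le w/2$, and $\bm\omega$ is uniform on the unit sphere of a subspace that is orthogonal to $\bm c$ and has dimension $d'\ge d/2$. Let $\bm\theta'$ be an independent copy of $\bm\theta$, and put $u=\bm\theta^\top\bm\theta'$.

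Call $\bm\pi=(\pi_1,\dots,\pi_n)$ \emph{admissible} if each $\pi_j$ is an absolutely continuous law on $[-w^{-1/2},w^{-1/2}]$, symmetric when $r=4$, and
\[
\sum_j\int\psi\,d\pi_j\le p^{(r-2)/2-\eta}.
\]
Draw $\bm\theta$ and $x_j\sim\pi_j$ independently. Then draw the $\bm Y_j$ independently from $Q$ conditioned on $\bm\theta^\top\bm Y_j=x_j$. Let $\mathsf P_{\bm\pi}$ be the law of $(\bm Y_1,\dots,\bm Y_n)$. When $Q$ and $\bm\theta$ are uniform, this is the rotation-averaged model that underlies the invariant likelihood of \cite{CPV1}.

Put $K_u(\pi,\pi')=\iint\mathcal K_u\,d\pi\,d\pi'$. In the notation \eqref{def-e}, the expansion \eqref{kernel-exp} gives, for $|u|\le w$,
\begin{equation}\label{K-exp}
K_u(\pi,\pi')=1+u\,a(\pi)a(\pi')+\frac12\Big(u^2-\frac\iota d\Big)b(\pi)b(\pi')+O\big(w^rm(\pi)m(\pi')\big).
\end{equation}

\begin{lemma}\label{lem-second}
For each admissible $\bm\pi$ there is $L_{\bm\pi}\in L^2(Q^{\otimes n})$ such that $\mathsf P_{\bm\pi}-L_{\bm\pi}Q^{\otimes n}$ is a positive measure of negligible mass. For admissible $\bm\pi$ and $\bm\pi'$, up to a negligible term,
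\[
\langle L_{\bm\pi},L_{\bm\pi'}\rangle=\E\Big[\one\{|u|\le w\}\prod_{j}K_u(\pi_j,\pi_j')\Big].
\]
Also $\Pb(|u|>w)$ is negligible. All the bounds are uniform for fixed $\eta$ and $c_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-second}.}
Put $\Psi(\bm x)=\sum_j\psi(x_j)$ and $G=\{\bm x:\Psi(\bm x)\le p^{(r-2)/2-\eta/2}\}$. Let $\ell_j$ be the density of $\pi_j$ with respect to the one-dimensional marginal of $Q$, and define
\[
L_{\bm\pi}=\E_{\bm\theta}\Big[\one\big\{(\bm\theta^\top\bm Y_j)_{j\le n}\in G\big\}\prod_j\ell_j(\bm\theta^\top\bm Y_j)\Big].
\]
The missing mass is $\Pb(\bm x\notin G)$. Let $\bm x$ and $\bm y$ be independent of each other and of $u$, with laws $\bigotimes\pi_j$ and $\bigotimes\pi_j'$. By Tonelli's theorem and the invariance of $G$ under changes of sign,
\begin{equation}\label{inner}
\langle L_{\bm\pi},L_{\bm\pi'}\rangle=\E\Big[\one\{\bm x,\bm y\in G\}\prod_j\mathcal K_u(x_j,y_j)\Big].
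\end{equation}

\emph{The region $|u|>w$.} Since $|u|\sqrt p\ge1$, on $G$ we have $|u|^{r-2}\Psi\le p^{1-\eta/2}u^2$. Also $n\le p^{1-\eta}$ by admissibility. By \eqref{kernel-bound}, the product in \eqref{inner} is at most $(1-u^2)^{-o(p)}$.

Let $z=\bm\omega^\top\bm\omega'$, so that $u=\|\bm c\|^2+(1-\|\bm c\|^2)z$. In this region $|z|\ge|u|/2$ and $1-u^2\ge(1-z^2)/2$. Using the first bound for $|z|\le1/4$ and the second otherwise, we get $1-u^2\ge(1-z^2)^C$. The contribution of the region to \eqref{inner}, and also its probability, are therefore at most
\[
C\sqrt p\int_{w/2}^1(1-z^2)^{(d'-3)/2-o(p)}\,dz\le C\sqrt p\,e^{-cpw^2},
\]
which is negligible.

\emph{The region $|u|\le w$.} Here \eqref{kernel-bound} bounds the product by $\exp\{Cw^{r-2}(\Psi(\bm x)+\Psi(\bm y))\}$. Put $T=(w\sqrt p)^{r-2}p^{-\eta/2}\ge p^{\eta/2}$, so that $G=\{w^{r-2}\Psi\le T\}$. Since $w^{r-2}\psi(x_j)\le2$, for each fixed $A>0$ we have
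\[
\E\exp\{Aw^{r-2}\Psi(\bm x)\}\le\exp\{C_Aw^{r-2}\E\Psi(\bm x)\}=e^{o(T)},
\]
and likewise for $\bm y$. By Markov's inequality,
\[
\E\big[\one\{\bm x\notin G\}\exp\{Cw^{r-2}(\Psi(\bm x)+\Psi(\bm y))\}\big]\le e^{-T+o(T)}.
\]
So $\Pb(\bm x\notin G)$ is negligible, and in this region the indicator in \eqref{inner} can be removed at a negligible cost. \hfill$\square$

\begin{lemma}\label{lem-sphere}
Let $Q$ be uniform on $\sqrt d\,\mathbb{S}^{d-1}$, let $\bm\pi$ be admissible, and put $\mathcal E=\sum_je_w(\pi_j)$. Up to a negligible term, $\tv(\mathsf P_{\bm\pi},Q^{\otimes n})\le C\sqrt{\mathcal E}$. If $\bm\theta$ is uniform on $\mathbb{S}^{d-1}$, the bound improves to $C\mathcal E$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-sphere}.}
We may assume that $\mathcal E\le1$. Put $\kappa_j=K_u(\pi_j,\pi_j)-1$. By \eqref{K-exp}, $|\kappa_j|\le Ce_w(\pi_j)$ for $|u|\le w$. Up to negligible terms, Lemma \ref{lem-second} gives
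\[
\|L_{\bm\pi}-1\|_2^2=\E\Big[\one\{|u|\le w\}\Big(\prod_j(1+\kappa_j)-1\Big)\Big]=\sum_j\E\big[\one\{|u|\le w\}\kappa_j\big]+O(\mathcal E^2).
\]
The right side is $O(\mathcal E)$, which proves the first bound.

Now let $\bm\theta$ be uniform, and apply Lemma \ref{lem-second} to the single law $\pi_j$. The function $L_{(\pi_j)}$ is invariant under rotations, so it is constant on the sphere. This constant differs from $1$ by a negligible amount. Hence $\E[\one\{|u|\le w\}\kappa_j]$ is negligible, and only the term $O(\mathcal E^2)$ remains. \hfill$\square$

\end{document}
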